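# Matching Finite Sample Bounds for Nondegenerate Local Minima of the Constant Modulus Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors in the exponent, the probability that the $N$-sample constant modulus cost has no local minimum within distance $\delta$ of a given minimum of the mean cost. The model has $d$ sensors, bounded independent sources and Gaussian noise of level $\sigma$. We assume a well-conditioned covariance, a minimum that is nondegenerate up to phase with modulus error $O(\sigma)$, and $\delta\le c\sigma$. The bounds hold from $N\asymp\sigma^2d/\delta^2$ on, and this order is necessary. For fixed $\sigma$ and $\delta$ the exponent has order $d+\sqrt N$, so its order does not change while $N$ grows from order $d$ to order $d^2$. The general theorem covers all Godard costs of order at least two.

## 1. INTRODUCTION

The constant modulus (CM) criterion of Godard [8] and of Treichler and Agee [16] is a standard tool for blind equalization and beamforming. Much is known about the minima of the mean cost, including their relation to Wiener receivers [19], [14]. A receiver, however, only sees an average over $N$ samples.

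Leshem and van der Veen [9] asked how large $N$ must be for this average to have, with probability $1-\varepsilon$, a local minimum within $\delta$ of a minimum of the mean cost. Their theorem is stated for a general cost and rests on Chebyshev's inequality. It gives $N$ of order $\mathrm{Var}/(\varepsilon\delta^2\lambda_{\min}^2)$, where $\mathrm{Var}$ is the gradient variance and $\lambda_{\min}$ is the least eigenvalue of the Hessian. They suggested that the central limit theorem would give sharper bounds.

Later general results have better dependence on $\varepsilon$. Mei, Bai and Montanari [12] locate empirical critical points from order $d\log d$ samples when the gradients are subgaussian. Zekhnini, Escande and Iutzeler [18] treat global minimizers of losses with subgaussian increments. The noisy CM cost meets neither hypothesis, since its gradient is quartic in the noise. Asgari, Montanari and Saeed [2] study local minima in the limit of proportional $N$ and $d$, and El Hanchi and Erdogdu [6] treat convex losses of polynomial growth. For the CM cost itself, Feres and Ding [7] adapt the convergence analysis of Wirtinger flow. We know of no earlier matching bounds for the probability considered in [9].

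Two obstacles stand in the way of such bounds. Empirical fourth moments converge uniformly only when $N\gg d^2$ [3], [1]. Also, the related quartic cost of phase retrieval is not locally convex when $d\le N=o(d\log d)$ [10].

Here we answer the question of [9] in both directions for the array model of that paper. We treat a class of costs that includes the CM cost, rather than an arbitrary cost. The bounds match for each individual model, and no logarithm is lost in $N$, $d$, $\sigma$ or $\delta$. In particular, they identify the range in which the central limit prediction has the right order. The main point of the proof is that a large array can absorb a few abnormal samples by a small change of its weights, even when those samples make the gradient very large.

## 2. MAIN THEOREM

The array outputs $x_1,\dots,x_N$ are independent copies of
$$x=As+\sigma n\in\mathbb C^d,\qquad d\ge2,\quad 0<\sigma\le1 .$$
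The $m$ entries of $s$ are independent, with mean zero and unit variance. The noise $n\sim\mathcal{CN}(0,I)$ is independent of $s$. Put $R=Exx^H$. All derivatives are real derivatives, and $\langle y,z\rangle=\mathrm{Re}\,\bar yz$ on $\mathbb C$.

Let $f:\mathbb C\to[0,\infty)$ be a $C^2$ function that depends only on $|y|$ and vanishes for $|y|=1$. We assume that, for some $q\ge3$ and $c_f,C_f>0$,
$$(c_f|y|^{q-2}-C_f)I\preceq\nabla^2f(y)\preceq C_f(1+|y|^{q-2})I. \tag{1}$$
The Godard costs $(|y|^p-1)^2$ with $p\ge2$ satisfy (1) with $q=2p$. The CM cost is the case $q=4$. Define
$$J(w)=Ef(w^Hx),\qquad J_N(w)=\frac1N\sum_{k=1}^Nf(w^Hx_k).$$

Let $w_0$ be a local minimum of $J$. Both costs are invariant under $w\mapsto e^{i\theta}w$, so we require nondegeneracy only on the real hyperplane $T=\{h:\mathrm{Im}\,w_0^Hh=0\}$. Our assumptions involve one constant $K\ge1$:

- **(A1)** $m\le Kd$, $\ |s_j|\le K$, and $K^{-1}I\preceq R\preceq KI$.
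- **(A2)** $K^{-1}\le\|w_0\|\le K$, and $\nabla^2J(w_0)[h,h]\ge\|h\|^2/K$ for $h\in T$.
- **(A3)** $E\exp\big((|w_0^Hx|-1)^2/(K\sigma)^2\big)\le2$.

Any fixed model with bounded sources and a nonzero minimum that is nondegenerate on $T$ satisfies these for some $K$. Section 3 shows that, for a CM source and a well-conditioned channel, one $K$ serves for all $d$ and all small $\sigma$. Constants, including those in $\asymp$, depend only on $K$ and $f$ unless stated otherwise. We do not track this dependence.

Let $p_N(\delta)$ be the probability that $J_N$ has no local minimum $w$ with $\|w-w_0\|\le\delta$. Set
$$\Theta=\min\Big\{\big(N\delta/\sqrt d\big)^{2/(q-1)},\ (N\delta)^{2/q}\Big\},\qquad \Psi=d\delta^2+\Theta,\qquad \Phi=\frac{\min\{N\delta^2,\Psi\}}{\sigma^2}.$$

**Theorem 2.1** *Assume (1) and (A1)–(A3). There are positive constants $c_0,c_1,c,C_0,C$ such that the following hold for $0<\delta\le c_0\sigma$.*

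*(a) If $N\ge C_0\sigma^2d/\delta^2$, then*
$$e^{-C\Phi}\le p_N(\delta)\le e^{-c\Phi}.$$

*(b) If $d\le N\le c_1\sigma^2d/\delta^2$, then $p_N(\delta)\ge c$.*

*Both lower bounds hold even for the event that the ball contains no stationary point of $J_N$.*

Let $N_*(\delta,\varepsilon)$ be the least $N_0$ such that $p_N(\delta)\le\varepsilon$ for all $N\ge N_0$.

**Corollary 2.2** *Under the same assumptions, let $\varepsilon$ be below a small constant and put $\Lambda=\log(1/\varepsilon)$. There are $c',C'>0$ such that*
$$N_*\asymp\begin{cases}\dfrac{\sigma^2d}{\delta^2},&\sigma^2\Lambda\le c'd\delta^2,\\[2ex] \dfrac{\sigma^2(d+\Lambda)}{\delta^2}+\dfrac{(\sigma^2\Lambda)^{(q-1)/2}\sqrt{d+\sigma^2\Lambda}}{\delta},&\sigma^2\Lambda\ge C'd\delta^2.\end{cases}$$
*For all such $\varepsilon$, up to constants, the first expression is a lower bound and the second is an upper bound.*

The gradient variance has order $\sigma^2d$ here, so the sample size of [9] is of order $\sigma^2d/(\varepsilon\delta^2)$.

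After some preliminary estimates, we prove the upper bound by comparing values of $J_N$. We then prove the lower bound in (a) by two changes of measure, and finally part (b) and the corollary.

### 2.1. Preliminary estimates

Put $g=\nabla f$, $\ b=\big||y|-1\big|$, and $Q(y,z)=f(y+z)-f(y)-\langle g(y),z\rangle$. The function $g$ vanishes at $0$ and on the unit circle. Integrating (1) along segments gives
$$|g(y)|\le Cb(1+b)^{q-2}, \tag{2}$$
$$|g(y+z)-g(y)|\le C\big((1+|y|^{q-2})|z|+|z|^{q-1}\big), \tag{3}$$
$$\langle g(y+z)-g(y),z\rangle\ge c|z|^q-C|z|^2, \tag{4}$$
$$-C_f|z|^2\le Q(y,z)\le C\big((1+|y|^{q-2})|z|^2+|z|^q\big). \tag{5}$$
For (4), note that $|y+rz|\ge|z|/4$ for at least half of the $r\in[0,1]$.

From now on $y=w_0^Hx$, $\ y_k=w_0^Hx_k$, $\ b_k=\big||y_k|-1\big|$, and $X=[x_1,\dots,x_N]$. We have
$$\nabla J_N(w)=\frac1N\sum_k\overline{g(w^Hx_k)}\,x_k,\qquad E\,\overline{g(y)}\,x=0.$$
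By Hoeffding's inequality, $u^Hx$ has subgaussian norm at most $C\|u\|$. By (2) and (A3), each fixed moment of $g(y)/\sigma$ is bounded by a constant. We use standard net arguments and Bernstein's inequality as in [17].

**Lemma 2.3**

*(a) For $p\in\{2,q\}$, $\ E\sup_{\|u\|\le1}\|X^Hu\|_p\le C(N^{1/p}+\sqrt d)$.*

*(b) For a unit vector $\alpha\in\mathbb C^N$, $\ P\big(\big|\|X\alpha\|-\sqrt{\mathrm{tr}R}\big|>r\big)\le Ce^{-cr^2}$. If $1\le\ell\le N$ and $\ell\log(eN/\ell)\le cd$, then with probability at least $1-Ce^{-cd}$ every $\alpha$ with at most $\ell$ nonzero entries satisfies*
$$\tfrac12\sqrt{\mathrm{tr}R}\,\|\alpha\|\le\|X\alpha\|\le2\sqrt{\mathrm{tr}R}\,\|\alpha\|.$$

*(c) Let $\psi(x,\zeta)$ be real, bounded in absolute value by $B$, and $B$-Lipschitz in $\zeta\in\mathbb C$. With probability at least $1-2e^{-L}$,*
$$\sup_{\|u\|\le1}\Big|\frac1N\sum_k\psi(x_k,u^Hx_k)-E\psi(x,u^Hx)\Big|\le CB\sqrt{\frac{d+L}N}.$$
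*If $N\ge d+L$, this bound also holds for $\psi=|\zeta|^2$ with $B=1$.*

*(d) On pairs of random variables $(Y,Z)$ with subgaussian norms at most $C$, the functional $E\nabla^2f(Y)[Z,Z]$ is uniformly continuous for the $L^2$ distance.*

*Proof.* A convex function of $X$ that is 1-Lipschitz for the Frobenius norm deviates from its mean by more than $r$ with probability at most $Ce^{-cr^2}$. To see this, apply Gaussian concentration given the sources. Then apply Talagrand's inequality for convex Lipschitz functions of bounded independent complex variables to the conditional mean [15, §2.1].

For (a), use the function $\|X^Hu\|_p$, whose mean is at most $CN^{1/p}$, and a $1/2$-net of size $5^{2d}$. For (b), use $\|X\alpha\|$, whose mean square is $\mathrm{tr}R\asymp d$. Then take $r=\sqrt{\mathrm{tr}R}/8$ and a union bound over $1/8$-nets on all supports. These nets have at most $(eN/\ell)^\ell17^{2\ell}$ points in total.

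For (c), symmetrization and the vector contraction inequality [11] bound the mean of the supremum by
$$\frac{CB}N\,E\Big\|\sum_k(\epsilon_k+i\epsilon_k')x_k\Big\|\le CB\sqrt{d/N},$$
where $\epsilon_k,\epsilon_k'$ are independent signs. The bounded differences inequality gives the tail. The claim for $|\zeta|^2$ follows from Bernstein's inequality and a net.

Part (d) follows by truncation, since $\nabla^2f$ has polynomial growth and is uniformly continuous on compact sets. ∎

We also record that, for $N\ge d$,
$$\Theta\ge\min\{(N\delta^2)^{1/(q-1)},(N\delta^2)^{1/q}\}. \tag{6}$$
Since $\sigma\le1$, it follows that $\Phi\ge C_0^{1/q}$ in Theorem 2.1(a).

### 2.2. The upper bound

Fix a small constant $\kappa$ and take $C_0\ge1/\kappa$. The constants $C$ below depend on neither. Put
$$t=\delta/\sigma,\quad L=\kappa\Phi,\quad a=\sigma\sqrt L,\quad \eta=\sqrt{(d+L)/N},\quad M=\eta^{-1/q}.$$
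Since $dt^2\le\Phi\le Nt^2$,
$$\eta^2\le2\kappa t^2,\qquad N\eta^4=(d+L)\eta^2\le3L. \tag{7}$$
In particular, $M$ is as large as we wish when $\kappa$ is small. Call an event *likely* if it fails with probability at most $Ce^{-L}$. The abnormal samples are those in $S=\{k:b_k>M\}$.

**Step 1: the abnormal samples.** By (A3), $\pi=P(b>M)\le2e^{-M^2/K^2}$. Hence $\sqrt\pi\le CM^{-4q}=C\eta^4$. The Cauchy–Schwarz inequality and (7) give
$$E\exp\Big(\sum_{k\in S}\frac{b_k^2}{2K^2\sigma^2}\Big)\le(1+\sqrt{2\pi})^N\le e^{CL}.$$
They also show that the probability that some $k\in S$ has $\|n_k\|^2>C(d+L)$ is at most $N\sqrt\pi\,e^{-2L}\le Ce^{-L}$. Since $\|As\|\le C\sqrt d$, it is likely that
$$\sum_{k\in S}b_k^2\le Ca^2,\qquad\max_{k\in S}\|x_k\|\le C(\sqrt d+a). \tag{8}$$

**Step 2: the gradient of the remaining samples.** Let
$$J_N^0(w)=\frac1N\sum_{k\notin S}f(w^Hx_k),\qquad G_0=\nabla J_N^0(w_0).$$
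For a unit vector $u$, put $\zeta=u^Hx$ and $W=\langle g(y),\zeta\rangle1_{\{b\le M\}}$. Without the indicator the mean is zero, so $|EW|\le C\sigma\sqrt\pi\le C\sigma\eta$. The variable $U=b|\zeta|/\sigma$ has bounded subexponential norm. By (2), for integers $j\ge2$,
$$E|W|^j\le C\sigma^2(C\sigma M^{q-2})^{j-2}E\big[U^j(1+b)^{2q-4}\big]\le C\,j!\,\sigma^2(C\sigma M^{q-2})^{j-2}.$$
By Bernstein's inequality and a net, it is likely that
$$\|G_0\|\le C\sigma(\eta+M^{q-2}\eta^2)\le C\sigma\eta\le C\sqrt\kappa\,\delta. \tag{9}$$

**Step 3: curvature.** As in Mendelson's approach [13], we need only a lower bound, so large positive terms may be discarded. For a unit vector $u\in T$ and $\zeta=u^Hx$, (A2) and Lemma 2.3(d) give
$$E\,\delta^{-2}Q(y,\delta\zeta)=\int_0^1(1-r)\,E\nabla^2f(y+r\delta\zeta)[\zeta,\zeta]\,dr\ge0.4/K,$$
provided $c_0$ is small.

Let $\chi:\mathbb C\to[0,1]$ be 1-Lipschitz, equal to 1 on $|z|\le B$ and to 0 on $|z|\ge B+1$. Define
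$$\psi(x,\zeta)=\big(\delta^{-2}Q(y,\delta\zeta)+C_f|\zeta|^2\big)\chi(y)\chi(\zeta).$$
By (5), the bracket lies between $0$ and $C(1+|y|+|\zeta|)^q$. For a large constant $B$, the cutoffs therefore lower its mean by at most $0.1/K$. By (3) and (5), $\psi$ is bounded and Lipschitz in $\zeta$, uniformly in $\delta\le1$. It vanishes on the samples in $S$ once $M\ge B$.

Apply Lemma 2.3(c) to $\psi$ and to $|\zeta|^2$. It is likely that, for all unit $u\in T$ and $h=\delta u$,
$$\frac1N\sum_{k\in S'}Q(y_k,h^Hx_k)\ge\frac{\delta^2}N\sum_{k=1}^N\big(\psi(x_k,u^Hx_k)-C_f|u^Hx_k|^2\big)\ge\frac{\delta^2}{4K}. \tag{10}$$
Here $S'$ may be either $S^c$ or $\{1,\dots,N\}$.

**Step 4: a comparison point.** It suffices to find $w_1$ with $\|w_1-w_0\|<\delta$ and
$$J_N(w_0+h)>J_N(w_1)\quad\text{for all }h\in T,\ \|h\|=\delta. \tag{11}$$
Indeed, minimize $J_N$ over the closed $\delta$-neighborhood of the circle $\{e^{i\theta}w_0\}$. Every point at distance exactly $\delta$ from the circle is a phase rotation of some $w_0+h$ in (11). The minimizer is thus interior, and one of its rotations is the required local minimum.

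Suppose first that $d\delta^2\le\Theta$, so that $a^2\le2\kappa\Theta$. By (2), (8) and $q\ge3$, the samples in $S$ contribute at most
$$\frac CN\sum_{k\in S}b_k^{q-1}\|x_k\|\le\frac CNa^{q-1}(\sqrt d+a)\le C\kappa\delta$$
to $\|\nabla J_N(w_0)\|$. Together with (9) and (10), this proves (11) with $w_1=w_0$.

**Step 5: absorbing the abnormal samples.** Now suppose that $\Theta<d\delta^2$. Then $a^2\le2\kappa d\delta^2$ and $L\le2\kappa d$. Since $f\ge0$, (9) and (10) give
$$J_N(w_0+h)\ge J_N^0(w_0+h)\ge J_N^0(w_0)+\delta^2/(8K) \tag{12}$$
for all $h$ in (11). By (8), $|S|\le d/M^2$. If $d<M^2$, then $S$ is empty and we take $w_1=w_0$.

Otherwise let $\ell=\lceil d/M^2\rceil\le2d/M^2$. Since $N=(d+L)M^{2q}\le2dM^{2q}$,
$$2\ell\log\frac{eN}{2\ell}\le\frac{4d}{M^2}\log(eM^{2q+2}).$$
For small $\kappa$, the conclusion of Lemma 2.3(b) with sparsity $2\ell$ is therefore likely.

We now move the abnormal outputs onto the unit circle while changing each other output only slightly. The construction is a variant of the dual certificate of Candès and Tao [5]. Given $\alpha\in\mathbb C^N$, divide $S^c$ into blocks $S_1,S_2,\dots$ of size $\ell$ (the last may be smaller), in decreasing order of $|\alpha_k|$. Then $\sum_{j\ge2}\|\alpha_{S_j}\|\le\|\alpha_{S^c}\|_1/\sqrt\ell$, and so
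$$c\sqrt d\,\|\alpha_S\|\le\|X\alpha_{S\cup S_1}\|\le\|X\alpha\|+C\sqrt{d/\ell}\,\|\alpha_{S^c}\|_1 .$$
For $k\in S$ let $\beta_k=y_k/|y_k|-y_k$. By (8), $\|\beta\|\le Ca\le C\sqrt{\kappa d}\,\delta$. Hence, with $\rho=C\sqrt\kappa\,\delta$,
$$\Big|\sum_{k\in S}\beta_k\alpha_k\Big|\le\rho\|X\alpha\|+\rho M\|\alpha_{S^c}\|_1\quad\text{for all }\alpha.$$
The sum on the left is thus a bounded linear functional of the pair $(X\alpha,\alpha_{S^c})$. By the Hahn–Banach theorem it equals $h_1^HX\alpha+\sum_{k\notin S}\gamma_k\alpha_k$ for some $h_1$ and $\gamma_k$ with $\|h_1\|\le\rho$ and $|\gamma_k|\le\rho M$. Comparing coefficients,
$$h_1^Hx_k=\beta_k\quad(k\in S),\qquad|h_1^Hx_k|\le\rho M\quad(k\notin S).$$

Take $w_1=w_0+h_1$. The samples in $S$ have zero cost at $w_1$, so $J_N(w_1)=J_N^0(w_1)$. By Lemma 2.3(c), it is likely that
$$\sup_{\|u\|\le1}\frac1N\sum_k\min\{|u^Hx_k|,M\}^q\le C+CM^q\eta\le C. \tag{13}$$
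For $k\notin S$ we have $|y_k|\le2M$, and $\zeta_k=h_1^Hx_k/\rho$ satisfies $|\zeta_k|\le M$. Use (5), (9), and (13) with $u=w_0/K$ and $u=h_1/\rho$. This gives
$$J_N(w_1)-J_N^0(w_0)\le\rho\|G_0\|+\frac{C\rho^2}N\sum_{k\notin S}(1+|y_k|^q+|\zeta_k|^q)\le C\kappa\delta^2.$$
For small $\kappa$, this and (12) prove (11).

We have shown that $p_N(\delta)\le Ce^{-\kappa\Phi}$. Since $\Phi\ge C_0^{1/q}$, a large $C_0$ gives $p_N(\delta)\le e^{-\kappa\Phi/2}$. ∎

### 2.3. The lower bound

Let $\mathcal E$ be the event that $J_N$ has no stationary point within $\delta$ of $w_0$. If another law $P'$ of the data has $P'(\mathcal E)\ge1/2$, the data processing inequality for relative entropy gives
$$P(\mathcal E)\ge\tfrac14e^{-2\,\mathrm{KL}(P'\|P)}. \tag{14}$$
Since $\Phi\ge1$, it is enough to find such a law with $\mathrm{KL}\le C\Phi$.

For a sequence $z$, write $[z]_p=(N^{-1}\sum_k|z_k|^p)^{1/p}$. By (3) and Hölder's inequality, for $1\le\theta\le2$,
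$$\frac1N\sum_k|g(\theta y_k+z_k)-g(\theta y_k)|\,|\zeta_k|\le C[z]_2\big[(1+|y|^{q-2})\zeta\big]_2+C[z]_q^{q-1}[\zeta]_q. \tag{15}$$
Fix $\theta$ and a vector $u$ with $\|u\|\le K$. Lemma 2.3(a) and Markov's inequality then show that, with probability at least $0.9$,
$$\sup_{\|h\|\le2\delta}\sum_k|g(\theta y_k+h^Hx_k)-g(\theta y_k)|\,|u^Hx_k|\le C(N\delta+\delta^{q-1}d^{q/2}). \tag{16}$$
Below, $C_1$ is a large constant, chosen before $c_0$.

**Case $N\delta^2\le\Psi$: all samples change slightly.** Since $N\ge2d$, we have $N\delta^2\le2\Theta$. This implies $(d\delta^2)^{q-2}\le(N\delta^2)^{q-2}\le CN/d$, and hence
$$\delta^{q-1}d^{q/2}=\delta d\,(d\delta^2)^{(q-2)/2}\le C\delta\sqrt{Nd}\le CN\delta.$$

Let $\tau=C_1\delta$ and $D=I+\tau w_0w_0^H/\|w_0\|^2$. Let $P'$ be the law of $(Dx_k)_{k\le N}$. Given $s$, we have $y\sim\mathcal{CN}(\mu,\nu^2)$ with $\mu=w_0^HAs$ and $\nu=\sigma\|w_0\|$. The map $D$ multiplies $y$ by $1+\tau$ and fixes the component of $x$ orthogonal to $w_0$, which is conditionally independent of $y$. Therefore
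$$\mathrm{KL}\le N\Big(\frac{\tau^2E|\mu|^2}{\nu^2}+(1+\tau)^2-1-2\log(1+\tau)\Big)\le\frac{CN\tau^2}{\sigma^2}=CC_1^2\Phi.$$

If $w_0+h$ is stationary for the new data, then
$$\sum_k\big\langle g\big((1+\tau)y_k+(Dh)^Hx_k\big),y_k\big\rangle=0. \tag{17}$$
Since $w_0\in T$ and $\tau$ is small, (A2) and Lemma 2.3(d) give
$$E\langle g((1+\tau)y),y\rangle=\int_0^\tau E\nabla^2f((1+r)y)[y,y]\,dr\ge c\tau .$$
The standard deviation of this variable is at most $C(\sigma+\tau)$. Also $\sigma\le\delta\sqrt N$ and $N\ge C_0$. By Chebyshev's inequality and (16), with probability at least $0.8$ the sum in (17) is at least $cC_1N\delta/2-CN\delta>0$ for every $\|h\|\le\delta$. Thus $P'(\mathcal E)\ge1/2$.

**Case $\Psi<N\delta^2$: one sample changes greatly.** By (6), this case forces $N\delta^2>1$ and then $\Psi\ge1$. Set $a=C_1\sqrt\Psi$. Let $P'$ be the law obtained by replacing $x_1$ with
$$x_1'=x_1+2a\,w_0/\|w_0\|^2 .$$
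This is a shift of the noise, so $\mathrm{KL}\le Ca^2/\sigma^2=CC_1^2\Phi$.

With probability at least $0.9$, both $|y_1|$ and $\big|\|x_1\|-\sqrt{\mathrm{tr}R}\big|$ are at most $C$. Condition on such an $x_1$. Then $|w_0^Hx_1'|\ge a$, and
$$C(\sqrt d+a)\ge\|x_1'\|\ge\max\{a/K,\ \sqrt{\mathrm{tr}R}-Ca\}\ge c(\sqrt d+a).$$
Since $\delta\sqrt d\le a/C_1$ and $\delta\le c_0$, every $w$ in the ball satisfies $|w^Hx_1'|\ge a/2$. By (4) with $y=0$, it follows that $|g(w^Hx_1')|\ge ca^{q-1}$.

Take the inner product of the stationarity equation with $u=x_1'/\|x_1'\|$. The first sample contributes a term of modulus at least
$$ca^{q-1}(\sqrt d+a)\ge cC_1^{q-1}\max\{N\delta,\ \delta^{q-1}d^{q/2}\}.$$
Here we used $\Psi\ge\Theta$ and $\Psi\ge d\delta^2$. The other samples are independent of $u$. By (16) and Chebyshev's inequality, with probability at least $0.8$ their total contribution is at most
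$$C\sigma\sqrt N+C(N\delta+\delta^{q-1}d^{q/2})\le C(N\delta+\delta^{q-1}d^{q/2})$$
throughout the ball. For large $C_1$ they cannot cancel the first term. Again $P'(\mathcal E)\ge1/2$, and part (a) is proved. ∎

### 2.4. The required number of samples

*Proof of Theorem 2.1(b).* Put $G=\nabla J_N(w_0)$ and $\rho=\sigma\sqrt{d/N}\le1$, so that $\delta\le\sqrt{c_1}\,\rho$. Write $y=\mu+\nu n_0$, where $n_0=w_0^Hn/\|w_0\|$. If $u$ is a unit vector with $w_0^Hu=0$ and $\zeta=u^Hx$, then $(\mu,\zeta)$ is independent of $n_0$. Gaussian integration by parts gives
$$E\big[\langle g(y),\zeta\rangle\langle n_0,\zeta\rangle\big]=\frac\nu2E\nabla^2f(y)[\zeta,\zeta]\ge c\sigma.$$
By the Cauchy–Schwarz inequality, $E|g(y)\zeta|^2\ge c\sigma^2$. Summing over $d-1$ orthonormal choices of $u$ yields $E\|G\|^2\ge c\rho^2$.

The Marcinkiewicz–Zygmund inequality in Hilbert space gives $E\|G\|^p\le C_p\rho^p$ for $p\ge2$. By the Paley–Zygmund inequality, $\|G\|\ge c\rho$ with probability at least a positive constant.

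Let $\zeta_k=G^Hx_k/\rho$. Each fixed moment of $\zeta_k$ is bounded. Indeed, the terms of $G$ other than the $k$-th are independent of $x_k$, and the $k$-th contributes $g(y_k)\|x_k\|^2/(N\rho)$, whose $L^p$ norm is at most $C_p\sqrt{d/N}$. By Markov's inequality with large constants, the following hold together with probability at least $c$:
$$c\rho\le\|G\|\le C\rho,\qquad[\zeta]_q+\big[(1+|y|^{q-2})\zeta\big]_2\le C,\qquad\|X\|_{\rm op}\le C\sqrt N .$$

On this event, suppose that $w_0+h$ is stationary with $\|h\|\le\delta$, and put $z_k=h^Hx_k$. Stationarity in the direction $h$, together with (4), gives
$$[z]_q^q\le C(\delta\|G\|+\delta^2)\le C\delta\rho.$$
Stationarity in the direction $G$, together with (15), then gives
$$c\rho\le\|G\|^2/\rho\le C\delta+C(\delta\rho)^{(q-1)/q}\le Cc_1^{1/4}\rho .$$
This is false for small $c_1$. ∎

*Proof of Corollary 2.2.* A large multiple of the second expression ensures both $N\ge C_0\sigma^2d/\delta^2$ and $c\Phi\ge\Lambda$. If $\sigma^2\Lambda\le c'd\delta^2$, the first of these conditions implies the other, since $\Phi\ge d\delta^2/\sigma^2$. This proves the upper bounds.

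We may assume $c_0^2\le c_1$. Part (b) then gives $N_*>c_1\sigma^2d/\delta^2$. Apply the lower bound in (a) at $N=\max\{N_*,\lceil C_0\sigma^2d/\delta^2\rceil\}\le CN_*$. It gives $N\delta^2\ge c\sigma^2\Lambda$ and $d\delta^2+\Theta\ge c\sigma^2\Lambda$. If $\sigma^2\Lambda\ge C'd\delta^2$ with $C'$ large, then $\Theta\ge c\sigma^2\Lambda/2$. Solving these inequalities for $N$ completes the proof. ∎

## 3. CONSEQUENCES FOR THE CM COST FUNCTION

We first check that the assumptions hold uniformly in the usual separation problem.

**Proposition 3.1** *Let $f=(|y|^p-1)^2$ with $p\ge2$. Suppose that $m=d$, that the singular values of $A$ lie in $[1/K_0,K_0]$, and that $|s_j|\le K_0$. Suppose also that $|s_1|=1$ and $Es_1^2=0$. There are $\sigma_0>0$ and $K$, depending only on $K_0$ and $p$, such that for $\sigma\le\sigma_0$ the cost $J$ has a local minimum $w_0$ that satisfies (A1)–(A3) and lies within $K\sigma$ of the zero forcing solution $w_*=A^{-H}e_1$.*

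*Proof.* Assumption (A1) is immediate. On the unit circle, $\nabla^2f(y)[\zeta,\zeta]=2p^2\langle y,\zeta\rangle^2$. For $\alpha=A^Hh$,
$$E\langle s_1,\alpha^Hs\rangle^2=(\mathrm{Re}\,\alpha_1)^2+\tfrac12\sum_{j\ge2}|\alpha_j|^2 .$$
The noiseless Hessian at $w_*$ is therefore at least $c$ on $T'=\{h:\mathrm{Im}\,\alpha_1=0\}$. By Lemma 2.3(d), this persists for small $\sigma$ in a ball of constant radius around $w_*$.

By (2), $\|\nabla J(w_*)\|\le C\sigma$. Strong convexity gives a point $w_0\in w_*+T'$, within $C\sigma$ of $w_*$, at which the gradient is orthogonal to $T'$. By phase invariance the gradient is also orthogonal to $iw_0\notin T'$. So $w_0$ is stationary, and $iw_0$ lies in the kernel of the Hessian there.

Each $h\in T$ can be written as $h'+riw_0$ with $h'\in T'$ and $r$ real, and then $\|h'\|\ge\|h\|$. This gives (A2). Finally, $w_0^Hx-s_1$ has subgaussian norm at most $C\sigma$, which gives (A3). ∎

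For the CM cost, the exponent is $\sigma^{-2}\min\{N\delta^2,\Psi\}$, where $\Psi$ has the following orders.

| Range of $N$ | Order of $\Psi$ |
|---|---|
| $N\le d^2\delta^2$ | $d\delta^2$ |
| $d^2\delta^2\le N\le d^2/\delta$ | $(N^2\delta^2/d)^{1/3}$ |
| $N\ge d^2/\delta$ | $(N\delta)^{1/2}$ |

Within the range of Theorem 2.1(a), the Gaussian exponent $N\delta^2/\sigma^2$ therefore has the right order exactly when $N\lesssim\min\{\delta^{-3},(d\delta^4)^{-1}\}$.

If $\sigma$ and $\delta\le c_0\sigma$ are fixed, and constants may depend on them, then
$$-\log p_N(\delta)\asymp d+\sqrt N\qquad(N\ge Cd).$$
A failure probability $e^{-cd}$ thus takes order $d$ samples, whereas $e^{-Cd}$ takes order $d^2$.

For a fixed array and a shrinking radius we can also identify the constants. Let $H$ be the Hessian of $J$ at $w_0$, as an operator on $T$. Note that $\overline{g(y)}x=4(|y|^2-1)xx^Hw_0\in T$. Define
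$$V=H^{-1}\big(\overline{g(y)}x\big),\qquad v=\max_{u\in T,\,\|u\|=1}E(\mathrm{Re}\,u^HV)^2,\qquad\gamma=\max_{\|\xi\|=1}4|w_0^H\xi|^2\,\big\|H^{-1}(\xi\xi^Hw_0)\big\|.$$

**Theorem 3.2** *Fix a model satisfying (A1)–(A3) with the CM cost. Let $\delta=\delta_N\to0$ and $N\delta^2\to\infty$. Then*
$$-\log p_N(\delta)\sim\begin{cases}N\delta^2/(2v),&\text{if }N\delta^3\to0,\\ \sigma^{-2}\sqrt{N\delta/\gamma},&\text{if }N\delta^3\to\infty.\end{cases}$$

*Proof.* We use the following result, which goes back to A. V. Nagaev [4, Theorems 1 and 2]. Let $W_k$ be i.i.d. and centered, with a finite third absolute moment and $-\log P(W_1\ge r)\sim\beta\sqrt r$ for some $\beta>0$. Then
$$-\log P\Big(\sum_{k\le N}W_k\ge r_N\Big)\sim\begin{cases}r_N^2/(2N\,EW_1^2),&\sqrt N\ll r_N\ll N^{2/3},\\ \beta\sqrt{r_N},&r_N\gg N^{2/3}.\end{cases} \tag{18}$$

For a unit vector $u\in T$, we have $\mathrm{Re}\,u^HV=\sigma^4P_u(n)+O(1+\|n\|^3)$, where
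$$P_u(n)=4|w_0^Hn|^2\,\mathrm{Re}\big[(H^{-1}u)^Hnn^Hw_0\big].$$
Let $\gamma_u$ be the maximum of $P_u$ on the unit sphere. It is continuous in $u$, has maximum $\gamma$, and is positive unless $H^{-1}u$ is a negative multiple of $w_0$. Outside that one direction, the Gaussian density of $n$ gives the tail hypothesis with $\beta=\sigma^{-2}\gamma_u^{-1/2}$.

Let $\bar V$ be the sample mean of $V$. Apply (18) to a nearly optimal direction, and to a fine finite net that avoids the exceptional direction. It follows that, for each fixed $\theta>0$, $-\log P(\|\bar V\|\ge\theta\delta)$ has the asymptotics in the theorem with $\theta\delta$ in place of $\delta$.

Each coefficient of the polynomial $J_N-J$ is an average of centered variables bounded by $C(1+\|n\|^4)$. It exceeds any fixed positive level in absolute value with probability $e^{-\Omega(\sqrt N)}$. To see this, replace each summand, or its negative, by $2C\|n\|^4$ when $\|n\|$ exceeds a large constant, recenter, and apply (18). These events are negligible, because both exponents in the theorem are $o(\sqrt N)$.

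Fix $0<\eta<1$. Outside these events, and for large $N$, the Hessian of $h\mapsto J_N(w_0+h)$ on $\{h\in T:\|h\|\le\delta\}$ is within $\eta/\|H^{-1}\|$ of $H$. It is then positive definite, and the gradient $\Gamma$ of this function satisfies
$$\|H^{-1}\Gamma(h)-h-\bar V\|\le\eta\delta.$$
If $\|\bar V\|>(1+\eta)\delta$, then $\Gamma$ has no zero in this ball. If $\|\bar V\|<(1-\eta)\delta$, Brouwer's theorem applied to $h\mapsto h-H^{-1}\Gamma(h)$ gives a zero, which is a local minimum. Phase invariance carries both conclusions from $w_0+T$ to $\mathbb C^d$. Letting $\eta\to0$ finishes the proof. ∎

## 4. CONCLUSIONS

Under (A1)–(A3) and for $\delta\le c_0\sigma$, the relation between sample size, radius and failure probability is now known up to constants, for all $N\ge C_0\sigma^2d/\delta^2$. For a fixed array and the CM cost, the central limit refinement proposed in [9] gives the exact exponent when $N^{-1/2}\ll\delta\ll N^{-1/3}$. For $N^{-1/3}\ll\delta\ll1$ it is too optimistic, because a single noise burst is the likelier cause of failure. Radii above the noise level, and the dependent samples that arise in equalization, are not treated here.
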